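# Pole Multiplicity Sets the Depth of Spectral Darkness

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden force can alter an observed spectrum and still be imitated by a refitted reduced model. For an AR(1) variable with an AR(1) driver, Bi, Zhang and Calhoun showed that the local Whittle/Kullback–Leibler distance to the one-pole family is quartic in the coupling $\lambda$, with a coefficient that vanishes when the two timescales coalesce. We determine the exact onset for every ARMA$(p,q)$ null and every driver with a square-integrable spectrum, minimizing over the whole null family. The distance either vanishes identically or equals $C\lambda^{4k}(1+o(1))$ with $C>0$, where $k$ is given by an explicit count of poles. The possible exponents are exactly $4,8,\dots,4(p+1)$, and one-pole coalescence has exponent $8$. The driver can also become completely invisible at isolated nonzero couplings, and the sharp bound $p+1$ counts all dark values of $\lambda^2$ with multiplicity. For $N$ Gaussian observations, the detection boundary over all tests is $\lambda\asymp N^{-1/(4k)}$. For $d$ channels and a vector AR$(p)$ null, the largest exponent is $4(dp+1)$.

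## I. Introduction

A slow force acting on a measured variable need not appear in the model fitted to that variable. In stochastic climate theory [3] and other reduced descriptions, the observer fits a low-order spectrum, and any part of the force that resembles a change of parameters is lost. What remains is measured by the Whittle/Kullback–Leibler divergence [4] from the true spectrum to the reduced family.

Bi, Zhang and Calhoun [1] analyzed this loss for an AR(1) variable with pole $a$, driven by a hidden AR(1) process with pole $b$. They proved that the local minimum of the divergence is $C\lambda^4+O(\lambda^6)$, identified $C$ with a projection residual, and showed that $C=0$ exactly when $a=b$ or $b=0$. They called the coalescent case *spectrally dark*. They left open the global minimum, the first nonzero term at coalescence, and a bound valid for all tests, and they suggested that richer nulls could delay the onset further. Bi and Calhoun [2] later showed that two channels, compared with a null of independent channels, retain a quartic signal at coalescence.

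These results decide whether a quartic coefficient vanishes, but not what replaces it. Higher-order onsets are known in models with singular information [5] and in finite mixtures [6]. Exact reductions of order in sums of ARMA processes go back to Granger and Morris [7], and likelihood ratios for overfitted ARMA models were analyzed by Dacunha-Castelle and Gassiat [8]. To our knowledge, the order to which an ARMA family can imitate a given driver has not been determined.

This paper determines that order. Theorem 1 gives the exponent and a strictly positive coefficient for the global minimum, including at overparametrized null points, where the Whittle Hessian is singular. Theorem 2 classifies the dark couplings of any strength. Theorem 3 turns the exponent into a detection boundary for arbitrary tests, and Theorem 4 treats several channels.

## II. Driven Model and Pole-Counting Mechanism

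Fix $p,q\ge0$ and let $L$ be the lag operator. The observed process satisfies
$$
A(L)X_n=B(L)\epsilon_n+\lambda F_{n-1}. \tag{1}
$$
The real polynomials $A,B$ have degrees at most $p,q$, equal $1$ at the origin, and have no zeros in the closed unit disk. The noise $\epsilon$ is white and Gaussian with variance $\sigma_\epsilon^2>0$. The hidden driver $F$ is centered, stationary and independent of $\epsilon$, with spectral density $S_F$. Writing $t=\lambda^2$, the observed spectrum is
$$
S_t=S_0+tG=S_0(1+th),\qquad S_0=\sigma_\epsilon^2\frac{|B|^2}{|A|^2},\qquad G=\frac{S_F}{|A|^2}. \tag{2}
$$

We regard spectra as functions of $x=\cos\omega$, and put $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\omega$ and $\|f\|^2=\langle f^2\rangle$. Let $\mathcal P_m$ be the real polynomials in $x$ of degree at most $m$. By Fejér–Riesz factorization [9], the stable invertible ARMA$(p,q)$ spectra form the family
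$$
\mathcal M=\{U/V:\ U\in\mathcal P_q,\ V\in\mathcal P_p,\ U,V>0\text{ on }[-1,1]\}.
$$
We study the global distance
$$
D(t)=\inf_{g\in\mathcal M}D_{\rm KL}(S_t\|g),\qquad 
D_{\rm KL}(S\|g)=\frac12\Big\langle \frac Sg-\log\frac Sg-1\Big\rangle. \tag{3}
$$
The *benchmark* of Ref. [1] is $(p,q)=(1,0)$, $A=1-aL$ and $h=\rho/P_b$. Here $P_c=1+c^2-2cx$, and $\rho=\sigma_\eta^2/\sigma_\epsilon^2$ is the ratio of hidden to intrinsic innovation variance.

For a rational function $f$ of $x$, let $\pi_\xi(f)\ge0$ be its pole order at $\xi\in\mathbb C$. At infinity put $\pi_\infty(f)=(\deg f+p-q)_+$, where $\deg f$ is numerator degree minus denominator degree. Then $f$ is a ratio of members of $\mathcal P_q$ and $\mathcal P_p$ exactly when $\sum_\xi\pi_\xi(f)\le p$. Thus the null has $p$ poles at its disposal. A relaxation with coefficient $c\neq0$ uses one at $\xi=(c+c^{-1})/2$.

If $G$ is rational, define the intrinsic multiplicities and the excess multiplicities added by the driver,
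$$
\mu_\xi=\pi_\xi(S_0),\qquad r_\xi=(\pi_\xi(G)-\mu_\xi)_+ .
$$
Set
$$
m_\xi(j)=\max\{\mu_\xi,\ \min(jr_\xi,\ \mu_\xi+r_\xi)\},\qquad \nu_j=\sum_{\xi\in\mathbb C\cup\{\infty\}}m_\xi(j). \tag{4}
$$
The *depth* of the driver is
$$
k=\min\{j\ge1:\nu_j>p\}, \tag{5}
$$
with $k=\infty$ if there is no such $j$. If $G$ is not rational, set $k=1$.

The reason for Eq. (4) is that the null can imitate $S_t$ near $\xi$ through order $t^j$ in two ways. It can spend $\mu_\xi+r_\xi$ poles and reproduce the singularity exactly. Or it can multiply its denominator by $1-th+\dots+(-th)^j$, which requires a cluster of at least $jr_\xi$ poles. Appendix B proves that nothing cheaper is possible.

## III. Detectability Law at Every Order

Call $S_0$ *regular* if $\sum_\xi\mu_\xi=p$. Equivalently, $A$ and $B$ are coprime, and $\deg A=p$ or $\deg B=q$. Every point of a purely autoregressive null is regular. At a regular point the tangent space in relative coordinates is $\mathcal T=\mathcal P_{p+q}/|AB|^2$, with orthogonal projection $\Pi_{\mathcal T}$.

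Put $h_1=h$. For $k\ge2$, let $h_k$ be the sum of the principal parts of $h^k$ at the points where $r_\xi>0$. When $q=0$, this is $h^k$ up to an additive constant.

**Theorem 1.** *For the model (1), the following hold.*

*(a) If $k=\infty$, then $D(t)=0$ for all $t\ge0$. Otherwise*
$$
k\le1+\max_\xi\mu_\xi\le p+1 .
$$
*For every $(p,q)$, each depth $1,\dots,p+1$ occurs with an AR(1) driver.*

*(b) If $k<\infty$ and $h\in L^2$, there is $C\in(0,\infty)$ such that*
$$
D(\lambda^2)=C\lambda^{4k}\,(1+o(1))\qquad(\lambda\to0). \tag{6}
$$

*(c) If in addition $S_0$ is regular, then*
$$
C=\tfrac14\|(I-\Pi_{\mathcal T})h_k\|^2. \tag{7}
$$
*If $h$ is also bounded, the global minimizer exists and is unique for small $\lambda$, and $D(\lambda^2)=C\lambda^{4k}+O(\lambda^{4k+2})$.*

*(d) If $h\notin L^2$, then $D(\lambda^2)/\lambda^4\to\infty$.*

The proof is in Appendices B–D. At nonregular points, $C$ is given by the finite-dimensional variational formula (S5).

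For the one-pole null, the theorem classifies all drivers. White drivers are invisible. Nonconstant spectra of the form $(c_0+c_1\cos\omega)/P_a$ have exponent $8$. Every other square-integrable spectrum has exponent $4$, and the quartic law fails for the rest.

The largest exponent is reached by a cascade of identical relaxations forced at their own timescale. For $q=0$, $A=(1-aL)^p$, $a\ne0$ and $h=\rho/P_a$, Appendix F gives
$$
D(\lambda^2)=\frac{(\rho a)^{2p+2}}{2(1-a^2)^{4p+3}}\,\lambda^{4p+4}+O(\lambda^{4p+6}). \tag{8}
$$
At $p=1$ this is the coalescent term left open in Ref. [1], namely $\rho^4a^4\lambda^8/[2(1-a^2)^7]$.

The bound $p+1$ also controls couplings that are not small.

**Theorem 2.** *Let $h\in L^2$ and $k<\infty$. Then $D$ has finitely many zeros $\tau\in[0,\infty)$. At each of them $S_\tau\in\mathcal M$ and $D(t)\sim C_\tau(t-\tau)^{2k_\tau}$, with $C_\tau>0$ and an integer $k_\tau\ge1$. Moreover,*
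$$
\sum_\tau k_\tau\le p+1. \tag{9}
$$
*Conversely, any locations $0=\tau_0<\dots<\tau_l$, with any positive integer depths summing to $p+1$, occur for some $S_0$ and an AR(1) driver.*

*Interpretation.* The driven spectra form a straight line. Unless it lies in the null family, this line meets the family at most $p+1$ times, counted with multiplicity. One meeting is always at zero coupling. The dark regime of Ref. [1] occurs when a second meeting reaches the same place, as the next section makes explicit.

## IV. Exact Benchmark and Operational Boundary

The benchmark can be solved at every coupling. For $b\ne0$, let $\theta\in(-1,1)$ solve $\theta+\theta^{-1}=(1+b^2+\rho t)/b$. Appendix F shows that
$$
D(t)=\frac12\log\left[1+\frac{(a-\theta)^2(b-\theta)^2}{(1-ab)\{(1+\theta^2)(1+ab)-2\theta(a+b)\}}\right]. \tag{10}
$$
Since $\theta=b-\rho bt/(1-b^2)+O(t^2)$, this reproduces the quartic coefficient of Ref. [1] for $a\neq b$, and independently confirms Eq. (8) for $p=1$.

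As $t$ grows, $\theta$ moves monotonically from $b$ to $0$. If $0<a/b<1$, it crosses $a$ at
$$
\lambda_*^2=\frac{(b-a)(1-ab)}{\rho a}.
$$
There the observed process is exactly AR(1), with the *hidden* coefficient $b$. This is a cancellation of the Granger–Morris type [7]. As $a\to b$, this zero of $D$ merges with the one at the origin and produces the exponent $8$.

The higher terms matter at ordinary sample sizes. Take $\rho=1$ and $N=10^3$, and solve the BIC balance $ND=\log N$. The quartic approximation gives $\lambda\approx0.30$ at $(a,b)=(0.90,0.80)$ and $\lambda\approx0.39$ at $(0.90,0.88)$ [1]. Equation (10) gives $0.29$ and $0.24$, which reverses their order.

We next consider arbitrary tests based on $X_1,\dots,X_N$. A test has level $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ under every centered Gaussian process with spectrum in $\mathcal M$.

Put $N'=N-p$ and $K=16(2q+1)/\alpha$. For a unit vector $c\in\mathbb R^{p+1}$, let
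$$
Y_n=\sum_{i=0}^pc_iX_{n-i},\qquad \hat\gamma_j(c)=\frac1{N'}\sum_{n=p+1}^{N-j}Y_nY_{n+j},
$$
with empty sums equal to zero. The *residual test* rejects when $N'\ge K$ and
$$
\sum_{j>q}2^{q-j}\hat\gamma_j(c)^2>\frac K{N'}\hat\gamma_0(c)^2\quad\text{for every unit }c. \tag{11}
$$
It requires no knowledge of $S_0$, the driver, or $k$.

**Theorem 3.** *Let $F$ be Gaussian, $h\in L^2$ and $k<\infty$. There are $K_1,K_2,\lambda_0>0$ such that, for all $N$ and $0<|\lambda|\le\lambda_0$:*

*(a) every level-$\alpha$ test has power at most $\alpha+K_1(N\lambda^{4k})^{1/2}$;*

*(b) the residual test has level $\alpha$ and power at least $1-K_2/(N\lambda^{4k})$.*

The detection boundary is therefore $\lambda\asymp N^{-1/(4k)}$. In the benchmark with $b\neq0$, it is $N^{-1/4}$ away from coalescence and $N^{-1/8}$ at coalescence. The logarithm in the boundary of Ref. [1] comes from the BIC penalty and is not needed at a fixed level.

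## V. Reach and Limits of the Dark Regime

### A. Nulls with spare poles

An AR(2) driver with nonzero roots always has a quartic onset against the one-pole null [1]. A spare pole–zero pair can remove this protection. Let $A=1-aL$ with $a\ne0$, let $B=1$, and give the driver roots $a$ and $z_2\notin\{0,a\}$. Against the ARMA$(2,1)$ null, Eq. (4) gives $\nu_1=2$ and $\nu_2=3$, so the exponent is $8$. The spare pole reproduces $z_2$, and the remaining root coalesces with $a$. This null point is not regular, so a projection argument based on a positive Hessian does not apply.

### B. Long-memory drivers

Case (d) of Theorem 1 contains a continuum of exponents. Let $q=0$, and let $h$ be bounded outside each neighborhood of $\omega=0$, with $h\sim c|\omega|^{-1/\beta}$ at the origin, $c>0$ and $1<\beta<2$. Appendix F gives
$$
D(\lambda^2)\sim\frac{(c\lambda^2)^\beta}{2|\sin\pi\beta|}. \tag{12}
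$$
Every exponent strictly between $2$ and $4$ thus occurs.

### C. Several observed channels

Let $X$ have $d$ components and satisfy $A(L)X_n=\epsilon_n+\lambda F_{n-1}$. Here $A$ is a stable matrix polynomial of degree at most $p\ge1$, the noise covariance $\Sigma$ is positive definite, and $S_F$ is bounded. Put
$$
\Psi=\Sigma^{-1/2}A(e^{-i\omega}),\qquad H=\Sigma^{-1/2}S_F\Sigma^{-1/2}.
$$
Let $\mathcal Q_p$ be the Hermitian-valued Laurent polynomials in $e^{i\omega}$ of degree at most $p$ with real matrix coefficients. Its positive definite members are the inverses of the vector AR$(p)$ spectra [9]. Define $D$ as the infimum of $\frac12\langle\operatorname{tr}(S_tQ)-\log\det(S_tQ)-d\rangle$ over those members $Q$. Set $\mathcal T=\Psi^{-*}\mathcal Q_p\Psi^{-1}$ and $\|Y\|^2=\langle\operatorname{tr}Y^2\rangle$.

**Theorem 4.** *Either $D\equiv0$, or there is a least $k\ge1$ with $H^k\notin\mathcal T$. In the latter case $k\le dp+1$ and*
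$$
D(\lambda^2)=\tfrac14\|(I-\Pi_{\mathcal T})H^k\|^2\lambda^{4k}+O(\lambda^{4k+2}).
$$
*The value $k=dp+1$ is attained for all $d$ and $p$.*

In the coalescent two-channel model of Ref. [2], $A=(1-bL)I$ with $b\ne0$, and $H$ is a nonzero constant matrix divided by $P_b$. Then $\Psi^*H\Psi$ is constant while $\Psi^*H^2\Psi\notin\mathcal Q_1$, so $k=2$. Reference [2] observes that a suitably aligned enrichment absorbs its quartic cross-spectral signal. The full vector AR(1) family does so, and the signal returns at order $\lambda^8$.

## VI. Discussion

The depth of darkness is limited by the multiplicities of the intrinsic poles. If all $\mu_\xi\le1$, no driver and no choice of $(p,q)$ gives a finite exponent above $8$. Deeper scalar darkness requires repeated poles. In every case, a Gaussian driver with square-integrable spectrum that is not absorbed exactly can be detected at weak coupling from $O(\lambda^{-4(p+1)})$ observations.

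The asymptotic statements hold for fixed $S_0$ and $G$, and their constants need not be uniform as poles merge or approach the unit circle. Equation (10) covers those transitions for the benchmark. For non-Gaussian drivers, Theorems 1 and 2 still describe the spectral divergence, but higher cumulants may reveal the driver sooner. Continuous time and vector nulls with moving-average terms are not treated.

## References

[1] Y. Bi, C. Zhang, and V. D. Calhoun, Timescale coalescence makes hidden persistent forcing spectrally dark, arXiv:2603.20917 (2026).

[2] Y. Bi and V. D. Calhoun, Cross-spectral witness for hidden nonequilibrium beyond the scalar ceiling, arXiv:2604.03775 (2026).

[3] K. Hasselmann, Stochastic climate models. Part I. Theory, Tellus **28**, 473 (1976).

[4] P. Whittle, The analysis of multiple stationary time series, J. R. Stat. Soc. B **15**, 125 (1953).

[5] A. Rotnitzky, D. R. Cox, M. Bottai, and J. Robins, Likelihood-based inference with singular information matrix, Bernoulli **6**, 243 (2000).

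[6] P. Heinrich and J. Kahn, Strong identifiability and optimal minimax rates for finite mixture estimation, Ann. Statist. **46**, 2844 (2018).

[7] C. W. J. Granger and M. J. Morris, Time series modelling and interpretation, J. R. Stat. Soc. A **139**, 246 (1976).

[8] D. Dacunha-Castelle and E. Gassiat, Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes, Ann. Statist. **27**, 1178 (1999).

[9] E. J. Hannan, *Multiple Time Series* (Wiley, 1970).

[10] P. Griffiths and J. Harris, *Principles of Algebraic Geometry* (Wiley, 1978), Chap. 0.

[11] E. C. Levy, Complex-curve fitting, IRE Trans. Autom. Control **AC-4**, 37 (1959).

[12] G. D. Forney, Minimal bases of rational vector spaces, with applications to multivariable linear systems, SIAM J. Control **13**, 493 (1975).

[13] T. W. Anderson and H. Rubin, Estimation of the parameters of a single equation in a complete system of stochastic equations, Ann. Math. Statist. **20**, 46 (1949).

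[14] R. S. Tsay and G. C. Tiao, Use of canonical analysis in time series model identification, Biometrika **72**, 299 (1985).

[15] P. J. Brockwell and R. A. Davis, *Time Series: Theory and Methods*, 2nd ed. (Springer, 1991).

# Appendices

## Appendix A: Overview and Relation to Earlier Methods

Appendix B solves the algebraic problem of imitating $S_t$ to a given order. Appendix C connects that problem to the divergence. Appendices D and E prove Theorems 1 and 2, Appendix F derives the closed forms, and Appendices G and H prove Theorems 3 and 4.

The local quartic projection formula, which is the case $k=1$ of Eq. (7), is due to Ref. [1]. Replacing $S-U/V$ by $SV-U$ is the classical linearization of rational fitting [11]. The basis reduction in Lemma 2 is standard for polynomial matrices [12]. The residual test combines the Anderson–Rubin principle of rejecting only when every parameter value is rejected [13] with the covariance-rank description of ARMA orders [14].

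We use the Weierstrass preparation theorem [10] in the following form. Suppose $f(y,t)$ is analytic near $(0,0)$ and $f(y,0)=y^m$. Then $f$ is uniquely the product of a nonvanishing analytic function and a monic polynomial $w(y,t)$ of degree $m$ in $y$, with coefficients analytic in $t$ and $w(y,0)=y^m$.

## Appendix B: The Pole-Counting Lemma

A *fit of order $j$* is a pair of polynomial curves $U(t)\in\mathcal P_q$ and $V(t)\in\mathcal P_p$, with $V(0)\neq0$, such that $S_tV(t)-U(t)$ is divisible by $t^j$. It is *positive* if $V(0)>0$ on $[-1,1]$. Since $S_0\in\mathcal M$, a positive fit of order $1$ always exists.

**Lemma 1.** *For $j\ge1$, a fit of order $j+1$ exists if and only if $G$ is rational and $\nu_j\le p$. In that case a positive one exists. Hence, if $k<\infty$, there is a positive fit of order $k$ and no fit of order $k+1$.*

*Proof.* Use the local coordinate $y=x-\xi$, or $y=1/x$ at infinity. At infinity, multiply $V$ by $y^p$, $U$ by $y^q$, and $S_0,G$ by $y^{q-p}$. This preserves the equations and $h$, and makes $\pi_\infty$ an ordinary pole order. With this convention, a nonzero $V\in\mathcal P_p$ has exactly $p$ zeros on the sphere. A real rational $U$ belongs to $\mathcal P_q$ exactly when it has no poles on the sphere.

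*Necessity.* The coefficients of a fit of order $j+1$ satisfy
$$
S_0V_0=U_0,\qquad S_0V_i+GV_{i-1}=U_i\quad(1\le i\le j). \tag{S1}
$$
The case $i=1$ shows that $G$ is rational. Fix $\xi$, drop it from the subscripts, and let $o_i$ be the order of vanishing of $V_i$ there. The first equation gives $o_0\ge\mu$.

Suppose $o_0<\mu+r$. Then $r>0$, and $G$ has a pole of order $\mu+r$. Whenever $o_{i-1}<\mu+r$, the term $GV_{i-1}$ has a pole of order $\mu+r-o_{i-1}$, which $S_0V_i$ must cancel. This forces $\mu>0$ and $o_i=o_{i-1}-r$. By induction, $o_0-jr=o_j\ge0$.

In either case $o_0\ge m_\xi(j)$. Summing over $\xi$ gives $p\ge\nu_j$.

*Sufficiency.* Write $m=m_\xi(j)$. If $m=\mu+r$, take $w_\xi=y^m$, so that $S_tw_\xi$ is analytic at $\xi$.

Otherwise $r>0$ and $\max(\mu,jr)=m<\mu+r$. In particular $\mu>0$, so $h$ has a pole of order exactly $r$. The function $y^m\sum_{i=0}^j(-th)^i$ is then analytic near $(0,0)$. Let $w_\xi$ be its Weierstrass polynomial. For some analytic $E$,
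$$
S_tw_\xi=E(y,t)\,S_0y^m\,\{1-(-th)^{j+1}\}. \tag{S2}
$$
Since $m\ge\mu$, the coefficients of $t^0,\dots,t^j$ in this expression are analytic at $\xi$.

Now put
$$
V(t)=x^{m_\infty(j)}w_\infty(1/x,t)\prod_{\xi\in\mathbb C}w_\xi(x-\xi,t).
$$
This is a polynomial in $x$ of degree at most $\nu_j\le p$. It is real, by conjugation symmetry and the uniqueness of the $w_\xi$. Near each $\xi$, including infinity with its weight, it is an analytic multiple of $w_\xi$. The coefficients of $t^0,\dots,t^j$ in $S_tV(t)$ therefore have no poles and lie in $\mathcal P_q$. Truncating the Taylor series in $t$ gives a fit of order $j+1$.

Finally, $V(0)=\prod_{\xi\in\mathbb C}(x-\xi)^{m_\xi(j)}$. A rational function that is integrable in $\omega$ has no pole on $[-1,1]$. Thus $V(0)$ has no zero there, and a change of sign, if needed, makes the fit positive. ∎

## Appendix C: Global Geometry of the Null Family

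### 1. From divergence to a linear residual

Let $\varphi(u)=u-\log(1+u)=\int_0^u v(1+v)^{-1}dv$. Then
$$
\varphi(u)\ge\frac{u^2}{2(1+|u|)}\quad(u>-1),\qquad \varphi(u)\le u^2\quad(u\ge-\tfrac12). \tag{S3}
$$
Take $g=U/V\in\mathcal M$, and put $u=S/g-1$ and $\delta=D_{\rm KL}(S\|g)=\frac12\langle\varphi(u)\rangle$. Cauchy–Schwarz gives $\langle|u|\rangle^2\le4\delta(1+\langle|u|\rangle)$. If $\delta\le1/8$, this forces $\langle|u|\rangle\le1$, and then $\langle|u|\rangle^2\le8\delta$. Since $SV-U=Uu$,
$$
\|SV-U\|_1\le3\|U\|_\infty\sqrt\delta . \tag{S4}
$$
This bound holds however close the roots of $g$ are to the unit circle.

We record a compactness consequence. Suppose $t_n\to\tau\ge0$, $S_{t_n}\ge S_0/2$, $\|U_n\|_\infty=1$ and $D_{\rm KL}(S_{t_n}\|U_n/V_n)\to0$. By Eq. (S4), $V_n$ is bounded. Hence a subsequence of $(U_n,V_n)$ converges to a pair with $S_\tau V=U$, $U\ge0$ and $\|U\|_\infty=1$.

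### 2. The space of limiting residuals

Assume $k<\infty$. Let $\mathcal F=S_0\mathcal P_p+G\mathcal P_p+\mathcal P_q$, a finite-dimensional subspace of $L^1$. For $t\ne0$ define
$$
\mathcal E_t=\{(U,V,W)\in\mathcal P_q\times\mathcal P_p\times\mathcal F:\ S_tV-U=t^kW\}.
$$
This space has dimension $p+q+2$. Call a polynomial curve *admissible* if it lies in $\mathcal E_t$ for every $t\ne0$. Let $\mathcal E$ be the linear space of values of admissible curves at $t=0$. Every $(U,V,W)\in\mathcal E$ has $U=S_0V$.

**Lemma 2.**

*(i) $\dim\mathcal E=p+q+2$, and every limit of points of $\mathcal E_{t_n}$ with $t_n\to0$ lies in $\mathcal E$.*

*(ii) $\mathcal E$ contains a point $(U_*,V_*,W_*)$ with $U_*>0$ on $[-1,1]$, and no point $(U,V,0)$ with $V\ne0$.*

*(iii) There is $\kappa>0$ such that $\|S_tV-U\|_1\ge\kappa|t|^k\|V\|_1$ for all small $t$ and all $U\in\mathcal P_q$, $V\in\mathcal P_p$.*

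*Proof.* (i) As $(U,V)$ runs through a basis of $\mathcal P_q\times\mathcal P_p$, the admissible curves $(t^kU,t^kV,S_tV-U)$ form a basis of $\mathcal E_t$ for every $t\ne0$. Suppose their values at $0$ are dependent. Take a nontrivial constant linear combination vanishing at $0$, divide it by $t$, and substitute it for a curve that occurs in the combination.

The new curves still form a basis for every $t\neq0$, and the order of vanishing of their exterior product at $0$ drops by one. After finitely many steps we obtain curves $f_i$ that are also independent at $0$.

A convergent sequence of points of $\mathcal E_{t_n}$ then has bounded coordinates in the basis $f_i(t_n)$, so its limit lies in the span of the $f_i(0)$. Applying this to admissible curves shows that this span is $\mathcal E$.

(ii) A positive fit of order $k$ supplies the first point. A point $(U,V,0)$ with $V\neq0$ would supply a fit of order $k+1$, contrary to Lemma 1.

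(iii) Otherwise there are $t_n\to0$ and points of $\mathcal E_{t_n}$ with $\|V_n\|_1=1$ and $W_n\to0$. The $U_n$ are bounded, and a subsequential limit contradicts (i) and (ii). ∎

## Appendix D: Proof of the Detectability Law

### 1. The possible depths

If $k=\infty$, then $\sum_\xi(\mu_\xi+r_\xi)\le p$. Each $S_t$ has at most $p$ poles and is positive and finite on $[-1,1]$, so it lies in $\mathcal M$.

If $2\le k<\infty$, then $\nu_{k-1}<\nu_k$. Some $\xi$ therefore has $r_\xi\ge1$ and $(k-1)r_\xi<\mu_\xi+r_\xi$. This gives $k\le\mu_\xi+1$.

For attainment, take $B=1$ and $h=1/P_b$ with $b\ne0$. Let $A$ have degree $p$ and contain the factor $1-bL$ exactly $\mu$ times, where $0\le\mu\le p$. Then
$$
\nu_j=p-\mu+\max\{\mu,\min(j,\mu+1)\},
$$
so $k=\mu+1$. This proves (a).

### 2. The global asymptotic law

For $h\in L^2$ we prove Eq. (6) with
$$
C=\tfrac14\inf\{\|W/U\|^2:\ (U,V,W)\in\mathcal E,\ U>0\text{ on }[-1,1]\}. \tag{S5}
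$$
This is finite by Lemma 2(ii). The argument applies to any base spectrum in $\mathcal M$. When $h$ is bounded, it also applies as $t\to0$ from below.

*Upper bound.* Take a point allowed in Eq. (S5) and an admissible curve through it. For small $t$, the spectrum $g_t=U(t)/V(t)$ lies in $\mathcal M$ and tends uniformly to $S_0$. Hence
$$
S_t/g_t-1=t^kW(t)/U(t)\ge-\tfrac12 .
$$
Equation (S3) and dominated convergence give $t^{-2k}D_{\rm KL}(S_t\|g_t)\to\frac14\|W/U\|^2$. Therefore $\limsup t^{-2k}D(t)\le C$.

*Lower bound.* Suppose $\ell=\liminf t^{-2k}D(t)$ is finite. Choose $t_n\to0$ and $g_n=U_n/V_n\in\mathcal M$ with $\|U_n\|_\infty=1$ and $t_n^{-2k}D_{\rm KL}(S_{t_n}\|g_n)\to\ell$.

By Eq. (S4), $W_n=(S_{t_n}V_n-U_n)/t_n^k$ is bounded in $\mathcal F$. Along a subsequence, $(U_n,V_n,W_n)\to(U,V,W)\in\mathcal E$, with $U\ge0$ and $U\ne0$. The spaces are finite-dimensional, so convergence holds almost everywhere. Also $U$ has only finitely many zeros. Fatou's lemma, applied to $t_n^{-2k}\varphi(t_n^kW_n/U_n)$, gives
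$$
\ell\ge\tfrac14\|W/U\|^2. \tag{S6}
$$
Since $V=U/S_0\ne0$, Lemma 2(ii) gives $W\ne0$. Thus $\ell>0$.

The limit $U$ may vanish on $[-1,1]$, which corresponds to fitted roots approaching the unit circle. To handle this, add $\varepsilon(U_*,V_*,W_*)$ with $\varepsilon>0$. The resulting point is allowed in Eq. (S5), and almost everywhere
$$
\frac{|W+\varepsilon W_*|}{U+\varepsilon U_*}\le\max\Big\{\frac{|W|}U,\frac{|W_*|}{U_*}\Big\}\in L^2 .
$$
Dominated convergence as $\varepsilon\to0$ gives $C\le\frac14\|W/U\|^2\le\ell$. With the upper bound, this shows that the limit exists and equals $C=\ell>0$, proving (b).

### 3. Drivers outside $L^2$

If $h\notin L^2$, then $G$ is not rational and $k=1$. The derivation of Eq. (S6) used only $h\in L^1$, so a finite $\ell$ would give $W/U\in L^2$.

Comparing coefficients of $t$ along an admissible curve gives $W=GV+S_0V_1-U_1$. Hence $W/U-h$ is rational. It is integrable, and therefore bounded. This forces $h\in L^2$, a contradiction, and proves (d).

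### 4. The coefficient at regular points

At a regular point, $S_0V=U$ prescribes all $p$ zeros of a nonzero $V$. Its solutions therefore form a single line, spanned by a positive pair $(U_0,V_0)$. The functions
$$
(S_0V-U)/U_0=V/V_0-U/U_0
$$
form a subspace of $\mathcal P_{p+q}/(U_0V_0)$ of dimension $p+q+1$, so they fill $\mathcal T$. In particular, Eq. (S1) shows that $k\ge2$ exactly when $h\in\mathcal T$.

The curves $(t^kU,t^kV,S_tV-U)$ show that $\mathcal E$ contains $\{0\}\times\{0\}\times U_0\mathcal T$. By Lemma 2(i), this subspace and any one point $(U_0,V_0,W_*)\in\mathcal E$ span $\mathcal E$. Equation (S5) becomes
$$
C=\tfrac14\|(I-\Pi_{\mathcal T})(W_*/U_0)\|^2 .
$$

For $k=1$, the constant fit gives $W_*/U_0=h$.

For $k\ge2$, use the curve $V(t)$ of Lemma 1 with $j=k-1$, and take $V_0=V(0)$. Let $U(t)$ be the Taylor polynomial of $S_tV(t)$ of degree $k-1$, so that $W_*$ is the coefficient of $t^k$ in $S_tV(t)$. Regularity forces $m_\xi(k-1)=\mu_\xi$ for every $\xi$.

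Where $r_\xi=0$, the function $W_*$ is analytic. Where $r_\xi>0$, Eq. (S2) writes $S_tV(t)$ as $1-(-th)^k$ times an analytic function that equals $U_0$ at $t=0$. There $W_*+(-h)^kU_0$ is analytic.

Consequently $W_*+(-1)^kh_kU_0$ has no poles and belongs to $\mathcal P_q$. Since $\mathcal P_q/U_0\subset\mathcal T$, Eq. (7) follows.

When $q=0$, $S_0$ has no zeros on the sphere in the convention of Appendix B, so every pole of $h$ has $r_\xi>0$. Then $h^k-h_k$ is constant, and the depth is infinite only for constant $h$.

### 5. Uniqueness and remainder

Let $h$ be bounded, and normalize pairs near $(U_0,V_0)$ by $\langle U\rangle=\langle U_0\rangle$. The divergence is jointly analytic in $(t,U,V)$. At the base point its Hessian in a direction $(U',V')$ is $\frac12\|V'/V_0-U'/U_0\|^2$, which is positive definite under this normalization.

The implicit function theorem gives, for small $t$, a unique minimizer in a fixed small ball, depending analytically on $t$. By the compactness statement in Appendix C, every $g$ with $D_{\rm KL}(S_t\|g)\le D_{\rm KL}(S_t\|S_0)$ lies in that ball when $t$ is small. The minimizer is therefore global and $D$ is analytic at $0$. The remainder is $O(t^{2k+1})$, which completes (c). ∎

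## Appendix E: Counting the Dark Couplings

Suppose $D(\tau)=0$. The compactness statement gives $S_\tau=U/V$ with $U\in\mathcal P_q$ and $V\in\mathcal P_p$. After common factors are cancelled, integrability and $S_\tau\ge S_0$ exclude zeros of $U$ and $V$ on $[-1,1]$. Hence $S_\tau\in\mathcal M$. If $G$ is not rational, this forces $\tau=0$, and Eq. (9) holds because $k=1$.

Now let $G$ be rational, and so bounded. Put $M_\xi=\max\{\pi_\xi(S_0),\pi_\xi(G)\}$. Since $k<\infty$, we have $\sum_\xi M_\xi=p+s$ with $s\ge1$.

Take $S_\tau$ as the base spectrum. Its multiplicities satisfy $\mu_\xi(\tau)+r_\xi(\tau)=M_\xi$, so its depth $k_\tau$ is finite. Appendix D.2 gives the stated expansion at $\tau$.

For this base spectrum,
$$
M_\xi-m_\xi(k_\tau-1)=\min\{r_\xi(\tau),\ (M_\xi-(k_\tau-1)r_\xi(\tau))_+\}\le M_\xi/k_\tau .
$$
For the inequality, bound a positive minimum by the average of its two entries with weights $k_\tau-1$ and $1$. Summing over $\xi$ and using $\nu_{k_\tau-1}\le p$ gives
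$$
s\,k_\tau\le\sum_{\xi:\ r_\xi(\tau)>0}M_\xi .
$$
A given $\xi$ has $r_\xi(\tau)>0$ for at most one $\tau$, because $S_0$ and $G$ are linear combinations of any two distinct spectra on the line. Hence $s\sum_\tau k_\tau\le p+s$, which proves Eq. (9).

For the converse, fix $0<b<1$ and, for the prescribed depths $k_i$, take
$$
S_t=\frac{P_b+t}{\prod_{i=0}^l(P_b+\tau_i)^{k_i}} .
$$
Then $S_0$ is an AR$(p)$ spectrum and $h=1/P_b$. At $t=\tau_i$ the spectrum has exactly $p$ poles. The only point with positive excess has $\mu=k_i-1$ and $r=1$. The computation in Appendix D.1 gives depth $k_i$. ∎

## Appendix F: Closed Forms for Autoregressive Nulls

Let $q=0$ and write $g=\sigma^2/|\tilde A|^2$, with $\tilde A$ stable and $\tilde A(0)=1$. Jensen's formula gives $\langle\log g\rangle=\log\sigma^2$. Minimizing over $\sigma^2$ and then $\tilde A$ yields
$$
D(t)=\tfrac12\{\log v_p(t)-\langle\log S_t\rangle\},\qquad v_p(t)=\min_{\tilde A}\langle S_t|\tilde A|^2\rangle. \tag{S7}
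$$
The stability constraint can be dropped, because the Yule–Walker minimizer is stable [15].

### 1. The benchmark

We have $P_b+\rho t=(b/\theta)P_\theta$. Since $D$ is scale invariant, we may take $S_t=P_\theta/(P_aP_b)$, for which $\langle\log S_t\rangle=0$. Its variance is
$$
\gamma_0=\frac{(1+\theta^2)(1+ab)-2\theta(a+b)}{(1-a^2)(1-b^2)(1-ab)} .
$$
For $a\ne b$, its moving-average coefficients are
$$
\psi_n=\frac{(a-\theta)a^n+(\theta-b)b^n}{a-b},\qquad n\ge0.
$$
The Gram determinant of $(\psi_n)$ and $(\psi_{n+1})$ in $\ell^2$ is $\gamma_0(\gamma_0-1)-\gamma_1^2=\gamma_0(v_1-1)$. Changing to the basis $(a^n),(b^n)$ evaluates it as
$$
\frac{(a-\theta)^2(b-\theta)^2}{(a-b)^2}\cdot\frac{(a-b)^2}{(1-a^2)(1-b^2)(1-ab)^2}.
$$
Dividing by $\gamma_0$ gives Eq. (10). The case $a=b$ follows by continuity.

### 2. The cascade

Put $z=e^{-i\omega}$ and $w=(z-a)/(1-az)$. Then $1/P_a=|1+aw|^2/(1-a^2)^2$, and uniform measure in $z$ has density $(1-a^2)/|1+aw|^2$ in $w$. The space $\mathcal T=\mathcal P_p/P_a^p$ consists of the real symmetric Laurent polynomials in $w$ of degree at most $p$.

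With $k=p+1$, we have modulo $\mathcal T$
$$
h^k\equiv\frac{(\rho a)^k}{(1-a^2)^{2k}}\,f,\qquad f=2\operatorname{Re}\{w^k(1+a/w)\}.
$$
The average $\langle w^{k-j}(1+a/w)\rangle$ equals $1-a^2$ times the constant Laurent coefficient of $w^{k-j}/(1+aw)$. It is $0$ for $j<k$ and $1-a^2$ for $j=k$. Hence $f\perp\mathcal T$ and $\|f\|^2=2(1-a^2)$. Equation (7) now gives Eq. (8).

### 3. Long memory

The quantity $v_p(t)$ is a ratio of Toeplitz determinants whose entries are affine in $t$, so it is analytic at $0$. Differentiating the minimum in Eq. (S7) gives $v_p(t)=\sigma_\epsilon^2(1+t\langle h\rangle+O(t^2))$. Thus
$$
D(t)=\tfrac12\langle\varphi(th)\rangle+O(t^2).
$$
Under the assumptions of Sec. V B, $h$ is bounded by a multiple of $|\omega|^{-1/\beta}$. Substitute $\omega=(ct)^\beta u$. Dominated convergence and an integration by parts give
$$
\frac{D(t)}{(ct)^\beta}\to\frac1{2\pi}\int_0^\infty\varphi(u^{-1/\beta})\,du=\frac1{2\pi}\int_0^\infty\frac{v^{1-\beta}}{1+v}\,dv=\frac1{2|\sin\pi\beta|}.
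$$

## Appendix G: Proof of the Detection Boundary

### 1. Arbitrary tests

A positive fit of order $k$ gives $g_t\in\mathcal M$ with $\|S_t-g_t\|=O(t^k)$. For small $t$, both spectra exceed a fixed $s_0>0$.

Let $\Gamma_1,\Gamma_2\ge s_0I$ be their $N\times N$ covariance matrices, and put $\Delta=\Gamma_1-\Gamma_2$. The sum of the two Kullback–Leibler divergences between the sample laws is
$$
\tfrac12\operatorname{tr}(\Gamma_1^{-1}\Delta\Gamma_2^{-1}\Delta)\le\frac{\operatorname{tr}\Delta^2}{2s_0^2}\le\frac{N\|S_t-g_t\|^2}{2s_0^2},
$$
where the last step uses Parseval's identity. Pinsker's inequality bounds their total variation distance by $K_1\sqrt N\,t^k$. This proves (a).

### 2. Level of the residual test

For a centered Gaussian process with spectrum $S$, Isserlis' formula and Cauchy–Schwarz show that a sum of at most $N'$ consecutive products at a fixed lag has variance at most $2N'\|S\|^2$.

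Under the null, choose $c$ proportional to the true autoregressive coefficients. Then $Y$ is MA$(q)$, with some variance $\gamma_0>0$. Hence
$$
\mathbb E\hat\gamma_0=\gamma_0,\qquad \mathbb E\hat\gamma_j=0\ \ (j>q),\qquad \operatorname{Var}\hat\gamma_j\le2(2q+1)\gamma_0^2/N'.
$$
Rejection requires either that $\hat\gamma_0<\gamma_0/2$, or that the left side of Eq. (11) exceed $K\gamma_0^2/(4N')$. By the Chebyshev and Markov inequalities, these events have probabilities at most $8(2q+1)/N'$ and $8(2q+1)/K$. For $N'\ge K$ their sum is at most $\alpha$.

### 3. Power

On $\mathcal F$, define a seminorm by $|f|_*^2=\sum_{j>q}2^{q-j}\langle f\cos j\omega\rangle^2$. Its kernel is $\mathcal P_q$. Since $\mathcal F$ is finite-dimensional, it is equivalent to the $L^1$ distance from $\mathcal P_q$.

Under the alternative, $Y$ has spectrum $S_tV_c$, where $V_c=|\sum_lc_le^{-il\omega}|^2\in\mathcal P_p$ and $\|V_c\|_1=1$. Lemma 2(iii) gives $|S_tV_c|_*\ge\kappa't^k$, uniformly in $c$. Also $\gamma_0(c)\le(p+1)\langle S_t\rangle$.

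The error $\hat\gamma_j(c)-\gamma_j(c)$ is a quadratic form in $c$. Each of its $(p+1)^2$ entries has variance at most $2\|S_t\|^2/N'$ and absolute bias at most $\min(j/N',1)\|S_t\|$. Therefore
$$
\mathbb E\sup_c|\hat\gamma_j(c)-\gamma_j(c)|^2\le(p+1)^2(j+2)\|S_t\|^2/N'.
$$
Let $R^2$ be the sum of these suprema, with weight $1$ for $j=0$ and weights $2^{q-j}$ for $j>q$. Then $\mathbb ER^2=O(1/N')$.

By Markov's inequality, $R\le\kappa't^k/2$ except with probability $O(1/(N't^{2k}))$. On this event, for every $c$, the left side of Eq. (11) is at least $\kappa'^2t^{2k}/4$ and the right side is $O(1/N')$. The test then rejects once $Nt^{2k}$ exceeds a constant. Enlarging $K_2$ makes the claim trivial for smaller values of $Nt^{2k}$, and (b) follows. ∎

## Appendix H: Extension to Several Channels

### 1. The expansion

We have $S_t=\Psi^{-1}(I+tH)\Psi^{-*}$. Write $Q=\Psi^*Y\Psi$ with $Y\in\mathcal T$, and note that $I\in\mathcal T$. The objective is
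$$
\tfrac12\langle\operatorname{tr}[(I+tH)Y]-\log\det[(I+tH)Y]-d\rangle,
$$
which is convex on the positive definite $Y$.

If $H^j\in\mathcal T$ for all $j<k$, substitute $Y=\sum_{j<k}(-tH)^j+t^kZ$ with $Z\in\mathcal T$. Uniformly for bounded $Z$, the objective equals
$$
\tfrac14t^{2k}\|Z-(-H)^k\|^2+O(t^{2k+1}).
$$
For small $t$, its values on the unit sphere centered at $\Pi_{\mathcal T}(-H)^k$ exceed its value at the center. By convexity the global minimum lies inside that sphere. This gives the expansion.

### 2. The bound on the depth

Suppose $H^j\in\mathcal T$ for all $j\le dp+1$. Taking $Y=\sum_{j\le dp+1}(-tH)^j$ gives a null spectrum uniformly within $O(t^{dp+2})$ of $S_t$.

Consider the covariance matrix between $(X_1,X_0,\dots,X_{1-p})$ and the past $(X_0,X_{-1},\dots)$. Its last $dp$ rows are linearly independent. Its rank is therefore $dp$ exactly when some residual $X_1-\sum_{i=1}^p\Phi_iX_{1-i}$ is uncorrelated with the whole past. This is the condition for the spectrum to belong to the null.

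For $S_t$, each minor of size $dp+1$ is a polynomial in $t$ of degree at most $dp+1$. Comparison with the nearby null spectrum shows that it is $O(t^{dp+2})$, so it vanishes identically. Hence $S_t$ belongs to the null for all $t\ge0$, and $D\equiv0$.

### 3. Sharpness

Take $\Sigma=I$ and $A=(1-aL)^pI$, and let $w$ be as in Appendix F.2. Then $\mathcal T$ consists of the Hermitian-valued Laurent polynomials in $w$ of degree at most $p$ with real coefficients.

Define a unitary matrix $J$ by $Je_i=e_{i+1}$ for $i<d$ and $Je_d=we_1$, so that $J^d=wI$. Put $H=3I+J+J^{-1}$. It is bounded and positive definite, and $H(-\omega)=\overline{H(\omega)}$, so it is the spectrum of a real driver.

For $j\le dp$, the power $H^j$ is a combination of the $J^m$ with $|m|\le dp$, and so lies in $\mathcal T$. In $H^{dp+1}$, the term $J^{dp+1}=w^pJ$ contributes an entry $w^{p+1}$ that no other term cancels. Hence $k=dp+1$. ∎
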